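# On Tracking Fading Channels with an Arbitrary Unknown Doppler Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver with $N$ antennas can pool their observations to learn the dynamics of a fading channel while tracking it. We determine how closely it can approach the genie filter, which knows the Doppler spectrum, when nothing is assumed about that spectrum. The channel is stationary, Gaussian and i.i.d. across antennas. It is observed in white Gaussian noise of known variance $\sigma_w^2$ over $T$ slots, with $N/T$ bounded above. We prove that the minimax excess mean square error of causal tracking, averaged over antennas and slots, is $(1+o(1))\,\sigma_w^2\log N/N$ as $N\to\infty$. The result is uniform in $T$. It needs no bound on the signal-to-noise ratio, no finite autoregressive order, and no summability or ergodicity. The optimal tracker is shown to exist, but we do not give an efficient implementation.

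## I. Introduction

Kalman tracking of a fading channel requires its temporal statistics. These are usually obtained by fitting an autoregressive (AR) model, often as an approximation of a Doppler spectrum such as that of Jakes [3]. Vinogradova, Fodor and Hammarberg [1], building on [2], estimate the AR coefficients by averaging over both time and independent antennas. They study consistency for a fixed order and summable covariances. In their simulations, with as many slots as antennas, the resulting tracker comes close to the genie that knows the coefficients. They leave broader channel models open. The question behind this observation is how much spatial averaging can achieve at all: with $N$ antennas and no model of the fading, how close to the genie can a receiver come?

Existing guarantees restrict either the channel or the benchmark. The universal filters of [4], [5] compete with filters of a fixed length, and their bounds grow with that length and with the signal amplitude. The online Kalman filters of [6], [7] assume a finite-dimensional state-space model, and their bounds depend on its parameters. Predictors that are consistent for every stationary ergodic Gaussian process are known [8], but consistency gives no uniform rate. For regression from many trajectories, [9] recovers the rate of independent sampling when the number of trajectories is at least of the order of the dimension. Here the dimension of the genie filter grows to $T$, which may be arbitrarily larger than $N$. Closest in formulation is [10], where the continuous-time minimax filtering regret is identified with the largest information that the observations can carry about the source. Without a power constraint, that information is unbounded in our model already at the first slot.

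We show that, for Gaussian i.i.d. antennas, known noise variance and bounded $N/T$, the minimax time-averaged loss over all Doppler spectra is asymptotically $\sigma_w^2\log N/N$. To our knowledge, no uniform rate over this class was known. The main difficulty is to remove all dependence on the signal-to-noise ratio (SNR). The genie gains over the raw observation only once its prediction error is comparable to the noise. We prove that, from about $T/N$ slots after that moment, the remaining observations carry at most $T\log N+O(T)$ nats about the spectrum, however strong or tightly clustered its components are.

Section II sets up the model. Section III states four lemmas and the main theorem, and Section IV applies the theorem to AR and Jakes channels. Section V concludes, and the proofs are in the Appendix.

## II. System Model

### A. Fading and observation model

Let $\mathbb T=\mathbb R/\mathbb Z$, identified with the unit circle by $z=e(x)=e^{2\pi ix}$. Integrals over $\mathbb T$ with no stated measure, and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$, refer to Lebesgue measure $dx$. Logarithms are natural.

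A *Doppler spectrum* is any finite positive measure $\nu$ on $\mathbb T$. The entries of $\mathbf h(t)\in\mathbb C^N$, $t\in\mathbb Z$, are independent, centered, circular Gaussian processes with
$$\mathbb E[h_n(t+k)\overline{h_n(t)}]=\int z^k\,d\nu .$$
After removal of unit-modulus pilots, the receiver observes
$$\mathbf y(t)=\mathbf h(t)+\mathbf w(t),\qquad t=0,\dots,T-1 .$$
The noise is independent of the channel and has i.i.d. $\mathcal{CN}(0,\sigma_w^2)$ entries. As in [1], $\sigma_w^2$ is known. We scale it to $1$ wherever it is not displayed.

Throughout, $N\le cT$ for a fixed $c>0$. This includes the regime of [1], where $N/T$ has a positive limit, and all longer horizons. The letter $C$ denotes constants that depend only on $c$ and may change from line to line.

### B. The AR coefficients and the genie filter

The observations have spectrum $\mu=\nu+dx$. For a polynomial $q=\sum q_kz^k$, write $\mathbf y[q]=\sum q_k\mathbf y(k)$. Then $\mathbb E\|\mathbf y[q]\|^2=N\|q\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$, and $\|q\|_\mu\ge\|q\|_2$.

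Let $\Phi_t$ be the monic orthogonal polynomial of degree $t$ for $\mu$. Its coefficients solve the Yule–Walker equations of order $t$. The vector $\mathbf y[\Phi_t]$ is the innovation at time $t$, and its variance per antenna is $s_t=\|\Phi_t\|_\mu^2\ge1$. Since $\mathbf w(t)$ is independent of the past, the genie estimate is
$$\mathbf h_\nu(t)=\mathbb E_\nu[\mathbf h(t)\mid\mathbf y(0),\dots,\mathbf y(t)]=\mathbf y(t)-\mathbf y[\Phi_t]/s_t. \tag{1}$$
Its mean square error (MSE) per antenna is $1-1/s_t$.

For $q$ of nominal degree $t$, put $q^*(z)=z^t\overline{q(1/\bar z)}$. We use three classical facts [11], [12].

**(F1)** There are reflection coefficients $|\alpha_t|<1$ such that
$$\Phi_{t+1}=z\Phi_t-\bar\alpha_t\Phi_t^*,\qquad s_{t+1}=(1-|\alpha_t|^2)s_t,\qquad \bar\alpha_ts_t=\int z\Phi_t\,d\mu .$$

**(F2)** Any $n$ points $\beta_j$ of the open unit disc are the first $n$ reflection coefficients of a probability density $\varpi$ with $\int\log\varpi=\sum_j\log(1-|\beta_j|^2)$.

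**(F3)** The polynomial $z\Phi_{p-1}-\Phi_{p-1}^*$ has $p$ distinct zeros $\lambda_i$, all on the unit circle. There are weights $\omega_i>0$ with $\int z^kd\mu=\sum_i\omega_i\lambda_i^k$ for $|k|<p$.

### C. Definition of the minimax regret

A *tracker* is any sequence of estimates $\hat{\mathbf h}(t)$ that are measurable functions of $\mathbf y(0),\dots,\mathbf y(t)$. It may depend on $N$, $T$ and $\sigma_w^2$, but not on $\nu$. Its regret is
$$\mathrm{Reg}(\hat{\mathbf h},\nu)=\frac1{NT}\sum_{t=0}^{T-1}\mathbb E_\nu\left[\|\hat{\mathbf h}(t)-\mathbf h(t)\|^2-\|\mathbf h_\nu(t)-\mathbf h(t)\|^2\right].$$
By orthogonality, each summand equals $\mathbb E_\nu\|\hat{\mathbf h}(t)-\mathbf h_\nu(t)\|^2$. We study
$$\mathcal R(N,T)=\inf_{\hat{\mathbf h}}\ \sup_\nu\ \mathrm{Reg}(\hat{\mathbf h},\nu),$$
where the supremum is over all Doppler spectra.

## III. The Minimax Tracking Regret

### A. Growth of sample covariance determinants

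Fitting $p$ coefficients from $N$ antennas takes at least $m=\lceil p/N\rceil$ shifts of the observation window. The next two lemmas show that so few shifts already control the covariance determinant of all later data. The first concerns a line spectrum and makes no separation assumption. Put $V_m(z)=m^{-1/2}(1,z,\dots,z^{m-1})$.

**Lemma 1.** *Let $N\ge2$ and $p=Nm\le M$. Let $a$ be monic of degree $p$, with distinct zeros $\lambda_i$ on the unit circle. Let $F$ be a vector polynomial of degree at most $M$ with $\|F\|\ge1$ on the circle. Assume*
$$\int\big(|\log|a||+\log\|F\|\big)\le L,\qquad 1\le L\le10^{-4}M .$$
*For independent $\boldsymbol\xi_i\sim\mathcal{CN}(0,\mathbf I_N)$, let $\Gamma_F$ be the Gram matrix of the $p$ vectors $N^{-1/2}\boldsymbol\xi_i\otimes F(\lambda_i)$. Then*
$$\mathbb E\log\det\Gamma_F-\mathbb E\log\det\Gamma_{V_m}\le CML .$$

*Proof.* See Appendix A.

The proof starts from the known expansion of such determinants over assignments of nodes to antennas, which is used for block Lanczos methods in [13]. Gram determinants of clustered scalar exponentials are studied in [14]. The use of periodic assignments is in the spirit of Hubbard's ground states [15], and our local scale resembles a function of Biane [16].

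Let $\mathcal P_p$ be the space of polynomials of degree less than $p$, with the norm $\|\cdot\|_2$. For a vector polynomial $F=(F_l)$, define the sample covariance form
$$G_F(b)=\frac1N\sum_l\|\mathbf y[F_lb]\|^2,\qquad b\in\mathcal P_p .$$
For Hermitian forms $G\succ0$ and $X\succeq0$, put
$$D(G,X)=\log\det(G+X)-\log\det G .$$
This quantity is nonincreasing in $G$, and it is nondecreasing and subadditive in $X$. By interlacing, it does not increase when both forms are restricted to a subspace.

**Lemma 2.** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$. Let $2\le S\le2N$, $1\le p\le T$ and $m=\lceil p/N\rceil$, and assume $s_{p-1}\le S$. If $P$ is a vector polynomial of degree less than $T$ with $\int\log(1+\|P\|^2)\le\log4S$, then*
$$\mathbb E\,D(\mathbf I+G_{V_m},G_P)\le CT\log S .$$

*Proof.* See Appendix B.

The bound involves the prediction error $s_{p-1}$, but not the received power $s_0$.

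### B. Information about the AR coefficients

**Lemma 3.** *Let $N,S,p,m$ be as in Lemma 2, with $p+m<T$. There is a conditional density $Q$ of $(\mathbf y(t))_{p+m\le t<T}$ given $(\mathbf y(t))_{0\le t<p+m}$, not depending on $\nu$, with the following property. For every $\nu$ with $s_{p-1}\le S$, the true conditional density $Q_\nu$ satisfies*
$$\mathbb E_\nu\log(Q_\nu/Q)\le T\log N+CT\log S .$$

*Proof.* See Appendix C.

The density $Q$ is a mixture whose prior comes from forward–backward least squares [17]. Besides Lemma 2, the proof uses the standard determinant bound for Gaussian mixtures [18] and a volume estimate of Gluskin's type [19].

### C. From information to mean square error

By (1), the genie subtracts the innovation divided by its variance. The next lemma handles the fact that both the mean and the variance are unknown. Part (a) is de Bruijn's identity [20].

**Lemma 4.** *Let $\theta$ take finitely many values, and let $Y=\mathbf m_\theta+\sqrt{s_\theta}\,Z$ with $s_\theta\ge s_*\ge1$. Here $\theta$, $Z$ and $Z'$ are independent, and $Z,Z'\sim\mathcal{CN}(0,\mathbf I_N)$. For $\tau\ge0$, put*
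$$Y_\tau=Y+\sqrt\tau Z',\qquad u_\tau=\frac{Y_\tau-\mathbf m_\theta}{s_\theta+\tau},\qquad \rho(\tau)=\mathbb E\|u_\tau-\mathbb E[u_\tau\mid Y_\tau]\|^2 .$$
*Let $I=I(\theta;Y)$ be the mutual information. Then:*

*(a) $\int_0^\infty\rho(\tau)\,d\tau=I$;*

*(b) $\rho(\tau)\le s_*^{-1}\min\{N,(\sqrt I+2)^2\}$ for all $\tau\geq0$;*

*(c) $\sqrt{\rho(0)}\le(1+\tau)\sqrt{\rho(\tau)}+3$ for $0\le\tau\le1$.*

*Proof.* See Appendix D.

### D. The minimax regret: main result

**Theorem 1.** *In the model of Section II, for all $N\ge3$ and $T\ge N/c$,*
$$\log N-2\log\log N-C\ \le\ \frac{N\,\mathcal R(N,T)}{\sigma_w^2}\ \le\ \log N+C\sqrt{\log N}.$$
*The lower bound remains true if $\nu$ is restricted to spectra with a density bounded by $2\sigma_w^2/\log N$.*

*Proof.* See Appendix E.

In particular, knowing any fixed positive upper bound on the SNR does not improve the worst-case regret to first order.

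## IV. Application to AR and Jakes Channels

Put $\varepsilon_N=(\log N+C\sqrt{\log N})/N$. Theorem 1 gives one tracker whose regret is at most $\varepsilon_N\sigma_w^2$ on every channel of the model.

This also gives a relative guarantee. Let $f$ be the density of the absolutely continuous part of $\nu$, and suppose that $\eta=\int\log(1+f/\sigma_w^2)>0$. The Szegő–Kolmogorov formula gives $s_t\ge e^\eta$. Hence the time-averaged errors satisfy
$$\frac{\mathrm{MSE}_{\rm tracker}}{\mathrm{MSE}_{\rm genie}}\le1+\frac{\varepsilon_N}{1-e^{-\eta}} .$$
This applies to the exact Jakes spectrum, whose covariances are not summable.

For a stationary AR channel with process noise variance $\sigma_x^2$, we have $s_t\ge1+\sigma_x^2/\sigma_w^2$. The ratio is therefore at most $1+(1+\sigma_w^2/\sigma_x^2)\varepsilon_N$. This holds for every order and however close the poles are to the unit circle. The tracker knows neither the order nor $\sigma_x^2$.

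The theorem also gives a rule for the array size. As $\varepsilon\to0$, a regret of at most $\varepsilon\sigma_w^2$ for all spectra and all horizons $T\ge N$ requires $(1+o(1))\,\varepsilon^{-1}\log(1/\varepsilon)$ antennas, and this number suffices.

## V. Conclusions

For Gaussian i.i.d. antennas with known noise variance and bounded $N/T$, ignorance of the Doppler spectrum costs asymptotically $\sigma_w^2\log N/N$ in worst-case time-averaged MSE. Near-genie tracking is thus a consequence of spatial averaging and does not depend on an AR model. Our tracker is obtained by a minimax argument. Attaining the bound in polynomial time, finding the second-order term, and treating correlated antennas remain open.

## VI. Appendix

### A. Proof of Lemma 1

Write $\lambda_i=e(x_i)$, with the nodes $x_0,\dots,x_{p-1}$ in cyclic order. Let $|x-y|$ denote the distance on $\mathbb T$, and put $v=|\log|a||+\log\|F\|\ge0$.

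**Step 1: a local scale.** Let $r(x)$ be the least $r\ge1/M$ such that
$$\int\frac{v(y)\,dy}{(r+|x-y|)^2}\le M. \tag{2}$$
The function $r$ is 1-Lipschitz, and $r\le\sqrt{L/M}\le1/100$. We claim that
$$\int r\le CL/M, \tag{3}$$
$$\#\{i:|x_i-x|\le r(x)\}\le C_1Mr(x), \tag{4}$$
$$\log\|F(z)\|\le CMr(x)\quad\text{if }|z-e(x)|\le7r(x), \tag{5}$$
where $C_1$ is an absolute constant.

To prove (3), note that equality holds in (2) whenever $r(x)>1/M$. Splitting the integral dyadically then gives some $j\ge0$ with
$$\int_{|y-x|\le2^jr(x)}v\ \ge\ \tfrac1{14}\,2^{3j/2}Mr(x)^2 .$$
Let $E_j$ be the set of such $x$. Vitali's covering lemma gives points $y_k\in E_j$ whose balls of radii $2^jr(y_k)$ are disjoint, such that each $x\in E_j$ lies in the fivefold dilate of one of these balls with $r(x)\le2r(y_k)$. Hence
$$\int_{E_j}r\le20\cdot2^j\sum_kr(y_k)^2\le C2^{-j/2}L/M .$$
Summing over $j$ proves (3).

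For (4), take $z=(1-r(x))e(x)$. Since $a$ has no zeros in the open disc, the Herglotz formula and (2) give
$$\Big|\frac{a'(z)}{a(z)}\Big|\le2\int\frac{v(y)\,dy}{|e(y)-z|^2}\le CM .$$
Therefore
$$\sum_i\frac{1-|z|^2}{|\lambda_i-z|^2}=p-2\operatorname{Re}\frac{za'(z)}{a(z)}\le CM .$$
Each node counted in (4) contributes at least $1/(Cr(x))$ to this sum.

For (5), let $\tilde v$ be the Poisson extension of $v$. It dominates the subharmonic function $\log\|F\|$ in the disc. Put $\varrho=1-8r(x)$. The maximum principle on $|z|>\varrho$, including infinity, gives
$$\log\|F(z)\|\le M\log(|z|/\varrho)+\tilde v(\varrho^2/\bar z).$$
For $z$ as in (5), the Poisson kernel at $\varrho^2/\bar z$ is at most $Cr(x)/(r(x)+|x-y|)^2$. So (2) proves (5).

**Step 2: discrepancy of the nodes.** On the arcs $A=[x,x+\ell)$ with $0<\ell\le1/2$, use the measure
$$dA=\pi^2\sin^{-2}(\pi\ell)\,dx\,d\ell .$$
Its density lies between $\ell^{-2}$ and $C\ell^{-2}$. Two points $y,y'$ at distance $\delta$ lie in $A$ for a set of $x$ of measure $(\ell-\delta)_+$. Integration in $\ell$ gives
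$$-\log|e(y)-e(y')|=\int\big(\mathbf 1\{y,y'\in A\}-\ell^2\big)\,dA, \tag{6}$$
since the two terms integrate to $-\log\sin\pi\delta$ and $\log2$.

Let $k(A)$ be the number of nodes in $A$. Call $A$ *short* if $\ell\le r(x)/2$, and *long* otherwise. We claim that
$$\int_{\rm long}(k(A)-p\ell)^2\,dA\le CML. \tag{7}$$

Put $r_i=r(x_i)$. Spread the unit mass at each $x_i$ uniformly over the ball of radius $r_i/2$ around it, and let $\psi$ be the total density. If $x$ lies in the $i$th ball, then $|x-x_i|\le r_i/2\le r(x)\le3r_i/2$. So (3) and (4) give
$$\psi\le CM,\qquad\sum_ir_i\le2\int r\psi\le CL. \tag{8}$$

Let $g(x)=\log|e(x)-1|$. Then $\|g(\cdot+h)+g(\cdot-h)-2g\|_1\le C|h|$. This follows by direct integration on $|x|\le2|h|$, and from $|g''(x)|\le C|x|^{-2}$ elsewhere. Hence
$$\|g*\psi\|_1\le\|\log|a|\|_1+C\sum_ir_i\le CL .$$
Writing $\psi(A)=\int_A\psi$, we obtain from (6) and (8)
$$\int(\psi(A)-p\ell)^2\,dA=-\int(g*\psi)\,\psi\le CML .$$

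Only balls that contain an endpoint of $A$ contribute to $k(A)-\psi(A)$. By (4), this difference is at most $C_1M(r(x)+r(x+\ell))$ in absolute value. A long arc has $\ell>r(x)/2$ and $\ell>r(x+\ell)/3$. The squared difference therefore integrates over long arcs to at most $CM^2\int r\le CML$. This proves (7).

**Step 3: many good colorings.** A *coloring* $\varphi$ assigns one of $N$ colors to each node. Let $n_\varphi(A)$ count the ordered pairs of distinct nodes in $A$ that have the same color. Put
$$W(\varphi)=\int_{\rm short}n_\varphi(A)\,dA,\qquad W_*=\min_\varphi W(\varphi).$$
The number $W_*$ can be arbitrarily large when nodes cluster, so we will need it to cancel exactly.

Call node $i$ *free* if $C_1Mr_i\le N/2$. By (8), at most $CML/N$ nodes are not free. Start from the coloring $i\mapsto i\bmod N$. Cut each of its $m$ periods into two consecutive halves of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $\mathcal C$ be the set of colorings obtained by permuting colors among the free nodes within each half.

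If there are $f$ free nodes, the inequality $k!\ge(k/e)^k$ and convexity give
$$\log|\mathcal C|\ge f\log\frac f{2em}\ge p\log N-CML. \tag{9}$$

Fix $\varphi\in\mathcal C$. Each color occurs once in every period, and successive occurrences are more than $N/2$ indices apart. A short arc containing $x_i$ has $\ell\le r_i$. If it contains a free node, it thus contains at most $N/2$ nodes by (4), and $n_\varphi(A)=0$. If it contains no free node, its colors are periodic, so their multiplicities differ by at most one. In both cases $n_\varphi(A)$ is as small as possible. Hence $W(\varphi)=W_*$.

Let $\Delta(\varphi)$ be the product of $|\lambda_i-\lambda_j|$ over ordered pairs of distinct nodes of the same color. By (6),
$$-\log\Delta(\varphi)=W_*+\int_{\rm long}n_\varphi(A)\,dA-p(m-1)\int\ell^2\,dA. \tag{10}$$
We split the long arcs at $\ell_0=1/(2m)$, and write $k=k(A)$.

For $\ell\le\ell_0$, the spacing of equal colors gives
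$$n_\varphi(A)\le2k^2/N\le4(k-p\ell)^2/N+4pm\ell^2 .$$
By (7), these arcs contribute at most $CML$ to (10).

For $\ell>\ell_0$, each color occurs in $A$ between $k/N-2$ and $k/N+2$ times. Therefore
$$n_\varphi(A)\le\frac{k^2}N+4N-k=\frac{(k-p\ell)^2}N+\Lambda(A),$$
where $\Lambda(A)=(2m\ell-1)k-pm\ell^2+4N$. The first term is handled by (7). Since $\Lambda(A)\ge-pm\ell^2$, extending the integral of $\Lambda$ to all arcs with $\ell>\ell_0$ costs at most $Cpm\int r\le CML$. The average of $\Lambda$ over $x$ is $pm\ell^2-p\ell+4N$. Together with the last term of (10), this leaves at most
$$\int_{\ell_0}^{1/2}(p\ell^2-p\ell+4N)\,\frac{\pi^2\,d\ell}{\sin^2\pi\ell}\le Cp-p\log m .$$
We have shown that
$$\log\Delta(\varphi)\ge p\log m-W_*-CML\qquad(\varphi\in\mathcal C). \tag{11}$$

**Step 4: the determinants.** A Gram determinant is the squared norm of an exterior product. Expand this product in the orthonormal monomials $\prod_i\xi_{i,\varphi(i)}$. For any vector polynomial $F$, this gives
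$$\mathbb E\det\Gamma_F=N^{-p}\sum_\varphi\ \prod_{\text{colors }n}\det\operatorname{Gram}\big(F(\lambda_i):\varphi(i)=n\big). \tag{12}$$
For $V_m$ and $\varphi\in\mathcal C$, the product equals $m^{-p}\Delta(\varphi)$ by Vandermonde's formula. So (9) and (11) give
$$\log\mathbb E\det\Gamma_{V_m}\ge-W_*-CML .$$

For any matrix $B$, the singular value decomposition and concavity give $\mathbb E\log\|B\boldsymbol\xi_i\|^2\ge\log\|B\|_{\rm F}^2-\gamma$, where $\gamma$ is Euler's constant. The exterior product is linear in each $\boldsymbol\xi_i$, so we may apply this inequality to the $p$ vectors in turn. We obtain
$$\mathbb E\log\det\Gamma_{V_m}\ge\log\mathbb E\det\Gamma_{V_m}-\gamma p\ge-W_*-CML. \tag{13}$$

Now take the given $F$ and any coloring $\varphi$. The product in (12) equals $\prod_id_i^2$, where $d_i$ is the distance from $F(\lambda_i)$ to the span of the earlier vectors of the same color. Project $F(z)$ onto a unit vector that is orthogonal to this span and realizes the distance; if $d_i=0$ there is nothing to prove. The resulting polynomial vanishes at those earlier nodes. Jensen's formula in the disc of radius $2\pi r_i$ around $\lambda_i$, together with (5), gives
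$$\log d_i\le CMr_i-\sum_{j<i,\ \varphi(j)=\varphi(i)}\log^+\frac{2\pi r_i}{|\lambda_i-\lambda_j|}.$$

On the other hand, with $\delta=|x_i-x_j|$, the short arcs containing both nodes have measure at most
$$\int_0^{r_i}(\ell-\delta)_+\frac{\pi^2\,d\ell}{\sin^2\pi\ell}\le\log^+\frac{\sin\pi r_i}{\sin\pi\delta}\le\log^+\frac{2\pi r_i}{|\lambda_i-\lambda_j|}.$$
By (8), $\log\prod_id_i^2\le CML-W(\varphi)\le CML-W_*$. Jensen's inequality and (12) give $\mathbb E\log\det\Gamma_F\le CML-W_*$. Subtracting (13) proves the lemma. ∎

### B. Proof of Lemma 2

Let $F=(V_m,P)$, so that $G_F=G_{V_m}+G_P$ and $\|F\|^2=1+\|P\|^2$ on the circle. Let $a=z\Phi_{p-1}-\Phi_{p-1}^*$. Then $\|a\|_2^2\le\|a\|_\mu^2\le4S$. Since $\int\log|a|=0$,
$$\int|\log|a||\le\int\log(1+|a|^2)\le\log(1+4S). \tag{14}$$

Split the observations by Euclidean division:
$$\mathbf y[q]=\mathbf y^0[q]+\mathbf y^1[q],\qquad\mathbf y^0[q]=\mathbf y[q\bmod a],\qquad\mathbf y^1[q]=\mathbf y\big[a\,(q/a)_+\big].$$
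Here $(\cdot)_+$ is the polynomial part of the expansion at infinity. Define $G^0$ and $G^1$ like $G$, with $\mathbf y^0$ and $\mathbf y^1$ in place of $\mathbf y$. Then
$$G_F\preceq2G_F^0+2G_F^1,\qquad G_{V_m}^0\preceq2G_{V_m}+2G_F^1 .$$
Subadditivity gives
$$D(\mathbf I+G_{V_m},G_P)\le p\log4+D(\mathbf I+G^0_{V_m},G_P^0)+2\log\det(\mathbf I+G_F^1). \tag{15}$$

**The line-spectrum term.** By (F3), the Lagrange polynomials at the zeros of $a$ are orthogonal in $L^2(\mu)$. Hence
$$\mathbf y^0[q]=\sum_i\sqrt{\omega_i}\,q(\lambda_i)\,\boldsymbol\xi_i$$
with independent standard Gaussian vectors $\boldsymbol\xi_i$. In the coordinates $\sqrt{\omega_i}\,b(\lambda_i)$, the forms $G^0_{V_m}$ and $G^0_F$ are given by the Gram matrices of Lemma 1.

If $p<Nm$, add $Nm-p$ new equally spaced nodes, with new independent Gaussian vectors. This increases the left side of (14) by at most an absolute constant. By the properties of $D$, the middle term of (15) is at most $\log\det\Gamma_F-\log\det\Gamma_{V_m}$ for the enlarged set of nodes.

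Apply Lemma 1 with $M=T+N$ and $L$ a sufficiently large absolute multiple of $\log S$. Its condition $L\le10^{-4}M$ holds for $N\ge N_0$, because $S\le2N$. The expectation of the middle term is thus at most $CT\log S$.

**The remainder.** By Jensen's inequality, it suffices to bound $\log\det(\mathbf I+\Omega)$, where
$$\Omega(b)=\mathbb E\,G_F^1(b)=\int\|(Fb/a)_+\|^2\,|a|^2\,d\mu .$$
Extend this form to $\mathcal V=\operatorname{span}(z^{p-1},\dots,z^{p-T})\supseteq\mathcal P_p$. This can only increase the determinant.

By Fejér–Riesz factorization, there is a function $\chi$, analytic on $|z|\ge1$ and at infinity, such that $\chi(\infty)=1$ and, on the circle,
$$|\chi|^2\big(|a|^2+\|F\|^2\big)=K:=\exp\int\log\big(|a|^2+\|F\|^2\big).$$
By (14) and the assumption on $P$, we have $K\le4S(1+4S)$.

For $1\le k\le T$, let $b_k$ be the truncation to $\mathcal V$ of the Laurent series of $z^{-k}a\chi$. Its leading term is $z^{p-k}$, so the change of basis from the monomials has determinant one. Also $\|b_k\|_2^2\le K$. Since $\deg F<T$, the discarded terms do not affect the polynomial part, and
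$$(Fb_k/a)_+=(z^{-k}F\chi)_+ .$$

Write $z^{-T}F(z)\chi(z)=g(1/z)$. Then $g$ is analytic in the disc and $\|g\|^2\le K$. Let $g_j$ be its Taylor polynomial of degree $j$. On the circle, $\|(z^{-k}F\chi)_+\|=\|g_{T-k}(\bar z)\|$.

For $|\zeta|=1$ we have $\sum_jg_j(\zeta)w^j=g(\zeta w)/(1-w)$. Parseval's identity on $|w|^2=1-1/(2T)$ gives the classical bound
$$\sum_{j<T}\|g_j(\zeta)\|^2\le4TK .$$
Hence
$$\sum_{k=1}^T\big(\|b_k\|_2^2+\Omega(b_k)\big)\le TK+4TK\|a\|_\mu^2\le17TKS .$$
The inequality of arithmetic and geometric means gives $\log\det(\mathbf I+\Omega)\le T\log(17KS)\le CT\log S$. Substituting in (15) proves the lemma. ∎

### C. Proof of Lemma 3

**Step 1: the mixture.** Put $n=T-1-p\ge1$ and $\epsilon=1/(2\sqrt N)$. The parameters are a monic polynomial $\Psi$ of degree $p$, a variance $\sigma$, and $\beta=(\beta_p,\dots,\beta_{T-2})$ with $|\beta_t|<1$. Set $\Psi_p=\Psi$, $\sigma_p=\sigma$, and
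$$\Psi_{t+1}=z\Psi_t-\bar\beta_t\Psi_t^*,\qquad\sigma_{t+1}=(1-|\beta_t|^2)\sigma_t .$$
Each $\Psi_t$ is monic of degree $t$, so
$$Q_{\Psi,\beta,\sigma}=\prod_{t=p+m}^{T-1}(\pi\sigma_t)^{-N}\exp\big(-\|\mathbf y[\Psi_t]\|^2/\sigma_t\big)$$
is a conditional density.

Give $\Psi$ the Gaussian prior proportional to $e^{-\Pi(\Psi)}$, where
$$\Pi(\Psi)=\frac1S\Big(Nm\|\Psi\|_2^2+\sum_{j=0}^{m-1}\big(\|\mathbf y[z^j\Psi]\|^2+\|\mathbf y[z^j\Psi^*]\|^2\big)\Big).$$
This prior uses only observations before time $p+m$. Call the resulting mixture $Q_{\beta,\sigma}$.

Finally, let $\beta$ be uniform subject to $\|\beta\|^2\le\log2S$, and let $\log\sigma$ be uniform on $\epsilon\mathbb Z\cap[0,\log S]$. This defines $Q$.

**Step 2: a set of accurate parameters.** Fix $\nu$ with $s_{p-1}\le S$. For $\delta\in\mathbb C^n$, let $f_\delta=\sum_{k=p+1}^{T-1}\delta_kz^{-k}$, and put
$$\mathcal K=\{\delta:\ \sup_{\mathbb T}|f_\delta|\le\epsilon/2\}.$$

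For $\delta\in\mathcal K$, the measure $\tilde\mu=\mu+2\operatorname{Re}f_\delta\,dx$ lies between $(1-\epsilon)\mu$ and $(1+\epsilon)\mu$. It has the same moments as $\mu$ up to order $p$. Marking its quantities with a tilde, we have
$$\tilde\Phi_p=\Phi_p,\qquad\tilde s_p=s_p,\qquad|\tilde s_t/s_t-1|\le\epsilon .$$

For $d=\tilde\Phi_t-\Phi_t$, the orthogonality relations of both measures give
$$(1-\epsilon)\|d\|_\mu^2\le\|d\|^2_{\tilde\mu}=-\int\Phi_t\,\bar d\ \mathrm d(\tilde\mu-\mu)\le\epsilon\sqrt{s_t}\,\|d\|_\mu .$$
Hence $\|\tilde\Phi_t\|_\mu^2\le(1+1/N)s_t$.

Take $\beta_t=\tilde\alpha_t$, and take the grid point $\sigma$ with $\sigma\le s_p<e^\epsilon\sigma$. Then
$$\|\beta\|^2\le-\sum_t\log(1-|\beta_t|^2)=\log(s_p/\tilde s_{T-1})\le\log2S, \tag{16}$$
so $\beta$ is in the support of the prior. For $\Psi=\Phi_p$, we get $\Psi_t=\tilde\Phi_t$, $\sigma_t\ge1/4$ and $\sigma_t/s_t=1+O(\epsilon)$. Therefore
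$$\mathbb E_\nu\log\frac{Q_\nu}{Q_{\Phi_p,\beta,\sigma}}=N\sum_t\Big(\log\frac{\sigma_t}{s_t}+\frac{\|\tilde\Phi_t\|_\mu^2}{\sigma_t}-1\Big)\le CT. \tag{17}$$

**Step 3: the prior mass of this set.** By Bernstein's inequality, $\sup|f_\delta|$ is at most twice the maximum of $|f_\delta|$ over $8n$ equally spaced points. So $\delta\in\mathcal K$ whenever the $16n$ real and imaginary parts at these points are at most $\epsilon/8$ in absolute value.

Draw the $\delta_k$ independently from $\mathcal{CN}(0,\epsilon^2/(32n))$. Each of these parts then has standard deviation $\epsilon/8$. Šidák's inequality [21] states that centered jointly Gaussian real variables satisfy
$$\mathbb P(|X_i|\le a_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le a_i).$$
Thus $\mathbb P(\delta\in\mathcal K)\ge0.68^{16n}$. Dividing by the maximum of the Gaussian density gives $\operatorname{vol}\mathcal K\ge(CNn)^{-n}$.

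By the last identity in (F1), the map $\delta\mapsto\beta$ is injective and triangular. Its real Jacobian has absolute value $\prod_{t=p}^{T-2}\tilde s_t^{-2}\ge S^{-2n}$. The support of the prior of $\beta$ has volume at most $(\pi e\log(2S)/n)^n$. Including the choice of $\sigma$, the pairs $(\beta,\sigma)$ of Step 2 therefore have prior mass at least
$$\exp(-n\log N-CT\log S). \tag{18}$$

**Step 4: integrating over $\Psi$.** Fix such a pair. Write $\Psi=\Phi_p+b$ with $b\in\mathcal P_p$, and take $b^*$ with nominal degree $p$. Let $P_0^\pm,\dots,P_n^\pm$ be the monic orthogonal polynomials with reflection coefficients $\pm\beta_p,\dots,\pm\beta_{T-2}$.

The recursion is linear in the pair $(\Psi_t,\Psi_t^*)$. Its solutions starting from $(1,\pm1)$ have first components $P_j^\pm$. Hence
$$\Psi_{p+j}=\tilde\Phi_{p+j}+\tfrac12P_j^+(b+b^*)+\tfrac12P_j^-(b-b^*). \tag{19}$$

Put $P^\pm=T^{-1/2}(P_j^\pm)_{j=0}^n$, and let $\varpi_\pm$ be the densities given by (F2). Since $\int|P_j^\pm|^2\varpi_\pm\le1$, Jensen's inequality and (16) give
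$$\int\log(1+\|P^\pm\|^2)\le\log\int(1+\|P^\pm\|^2)\,\varpi_\pm-\int\log\varpi_\pm\le\log4S .$$
So Lemma 2 applies to $P^\pm$.

For a form $G$, write $G'(b)=G(b^*)$, which is again a Hermitian form. The map $b\mapsto b^*/z$ is an antilinear isometry of $\mathcal P_p$. By stationarity, Lemma 2 therefore also holds for the primed forms.

The quadratic part of $\Pi$ in $b$ is $(Nm/S)\bar G$, where $\bar G=\mathbf I+G_{V_m}+G'_{V_m}$. By (19) and $\sigma_t\ge1/4$, the function $-\log Q_{\Psi,\beta,\sigma}$ is a real quadratic function of $b$ whose quadratic part is at most $4NTX$, where
$$X=G_{P^+}+G_{P^-}+G'_{P^+}+G'_{P^-}.$$

The mixture $Q_{\beta,\sigma}$ is a ratio of two Gaussian integrals over $b$. In the numerator, bound the maximum of the integrand below by its value at $b=0$. In the denominator, use $\min\Pi\ge0$. This gives
$$\log\frac{Q_{\Phi_p,\beta,\sigma}}{Q_{\beta,\sigma}}\le\Pi(\Phi_p)+D\Big(\bar G,\frac{4TS}mX\Big)\le\Pi(\Phi_p)+p\log\frac{4TS}m+D(\bar G,X).$$

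We bound the three terms in turn. First, $\mathbb E\,\Pi(\Phi_p)\le3Nm\le CT$. Second, $m\ge p/N$ and $p\log(T/p)\le T$, so the middle term is at most $p\log N+CT\log S$. Third,
$$D(\bar G,X)\le\sum_\pm\Big(D(\mathbf I+G_{V_m},G_{P^\pm})+D(\mathbf I+G'_{V_m},G'_{P^\pm})\Big),$$
which has expectation at most $CT\log S$ by Lemma 2.

With (17), every pair of Step 2 thus satisfies
$$\mathbb E_\nu\log(Q_\nu/Q_{\beta,\sigma})\le p\log N+CT\log S .$$
Restrict the mixture $Q$ to these pairs, and apply Jensen's inequality and (18). The total is at most $(p+n)\log N+CT\log S$, and $p+n<T$. ∎

### D. Proof of Lemma 4

De Bruijn's identity states that the differential entropy of $Y_\tau$ has derivative $\mathbb E\|\mathbb E[u_\tau\mid Y_\tau]\|^2$ in $\tau$. Its entropy given $\theta$ has derivative $\mathbb E\|u_\tau\|^2$. Hence $\frac d{d\tau}I(\theta;Y_\tau)=-\rho(\tau)$. The information tends to zero as $\tau\to\infty$, which proves (a).

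Write $s=s_\theta$ and $X=Y-\mathbf m_\theta$. For a random vector $U$, put $\operatorname{mmse}(U)=\mathbb E\|U-\mathbb E[U\mid Y]\|^2$. Its square root is a seminorm. Conditioning on $(Y,Z')$ instead of $Y_\tau$, and using the independence of $Z'$, gives
$$\rho(\tau)\ge\operatorname{mmse}(U_\tau),\qquad U_\tau=\frac{(X,\sqrt{N\tau})}{s+\tau}\in\mathbb C^{N+1},$$
with equality at $\tau=0$.

Define $\bar U_\tau$ by replacing $X$ with $\bar X=\sqrt{Ns}\,X/\|X\|$, and let $\bar\rho(\tau)=\operatorname{mmse}(\bar U_\tau)$. Since $\mathbb E(\|Z\|-\sqrt N)^2\le1$,
$$\mathbb E\|U_\tau-\bar U_\tau\|^2\le\eta(\tau)^2:=\mathbb E\frac s{(s+\tau)^2}.$$
Note that $\eta(\tau)^2\le1/s_*$ and $\int_0^\infty\eta^2\,d\tau=1$.

The vector $\bar U_\tau$ is the image of $(\bar X,\sqrt{N\tau})$ under the inversion $x\mapsto Nx/\|x\|^2$. Take two independent draws from the posterior given $Y$, indexed by 1 and 2. The distance formula for inversions gives
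$$\bar\rho(\tau)=\frac12\,\mathbb E\frac{\|\bar X_1-\bar X_2\|^2}{(s_1+\tau)(s_2+\tau)}\ge\frac{\bar\rho(0)}{(1+\tau/s_*)^2}.$$
Consequently
$$\frac{\sqrt{\bar\rho(0)}}{1+\tau/s_*}\le\sqrt{\rho(\tau)}+\eta(\tau),\qquad\sqrt{\rho(0)}\le\sqrt{\bar\rho(0)}+s_*^{-1/2}.$$
These two inequalities give (c).

Taking $L^2(d\tau)$ norms in the first inequality gives $\sqrt{s_*\bar\rho(0)}\le\sqrt I+1$. Hence $\rho(0)\le(\sqrt I+2)^2/s_*$. Also $\rho(0)\le\mathbb E\|u_0\|^2\le N/s_*$. Applying these bounds to $Y_\tau$, which has larger variances and carries less information, proves (b). ∎

### E. Proof of Theorem 1

The tracker $\hat{\mathbf h}=\mathbf y$ shows that $0\le\mathcal R\le1$. We may therefore assume that $N$ is large.

**Upper bound for a prior.** Let $\nu$ have a finitely supported prior. Given $\nu$ and the past, $\mathbf y(t)$ is Gaussian with covariance $s_t\mathbf I_N$. Apply Lemma 4 with $\theta=\nu$ conditionally on the past, and let $\rho_t(\tau)$ be the average of $\rho(\tau)$ over the past. By (1), the Bayes regret is $(NT)^{-1}\sum_t\rho_t(0)$.

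Put $K=\lceil\log_2N\rceil$. For $1\le j\le K$, let $p_j$ be the least $p\in\{1,\dots,T\}$ with $s_{p-1}\le2^j$, or $T+1$ if there is none. The sequence $J=(p_j)$ is monotone and is a function of $\nu$. Its entropy is at most $\log\binom{T+K}K\le CT$.

Define $\rho_t^J(\tau)$ like $\rho_t(\tau)$, but with $J$ also revealed. Then $\rho_t^J\le\rho_t$. Lemma 4(a) and the chain rule give
$$\sum_t\int_0^\infty(\rho_t-\rho_t^J)\,d\tau=I\big(J;\mathbf y(0),\dots,\mathbf y(T-1)\big)\le CT. \tag{20}$$

Now fix a value of $J$. Let $I_t$ be the information between $\nu$ and $\mathbf y(t)$, given this value and the past. Put $t_j=p_j+\lceil p_j/N\rceil$, which is nonincreasing in $j$. Conditional mutual information is at most the average divergence from any fixed conditional density. So Lemma 3, with $S=2^j$, gives
$$\sum_{t_j\le t<T}I_t\le T\log N+CTj. \tag{21}$$

Let $j(t)$ be the least $j\in\{1,\dots,K\}$ with $s_t\le2^j$. It is determined by $J$, and $s_t\ge2^{j(t)-1}$. We apply Lemma 4(b) to three kinds of slots, for any $\tau\geq0$ and $0<\epsilon\le1$.

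1. If $j(t)$ does not exist, then $s_t>N$, and the slot contributes at most $1$.
2. For each $j$, at most $T/N+2$ slots have $j(t)=j$ and $t<t_j$. Each contributes at most $2^{1-j}N$. Their total over all $j$ is at most $CT$.
3. Every other slot has $t\ge t_{j(t)}$ and contributes at most $2^{1-j(t)}(1+\epsilon)I_t+8/\epsilon$.

Let $a_j=2^{-j}$ for $j<K$, and $a_K=2^{1-K}$. Then $\sum_{i\ge j}a_i=2^{1-j}$. A slot of the third kind has $t\ge t_i$ for all $i\ge j(t)$. By (21), the sum over these slots satisfies
$$\sum_t2^{1-j(t)}I_t\le\sum_{i=1}^Ka_i\sum_{t_i\le t<T}I_t\le T\log N+CT .$$
Averaging over $J$, we obtain for every $\tau$
$$\sum_t\rho_t^J(\tau)\le(1+\epsilon)T\log N+CT/\epsilon .$$

By (20), there is some $\tau\in[0,\epsilon]$ at which the same bound holds for $\sum_t\rho_t(\tau)$, with a larger $C$. At that $\tau$, Lemma 4(c) gives $\rho_t(0)\le(1+\epsilon)^3\rho_t(\tau)+18/\epsilon$. Choosing $\epsilon=(\log N)^{-1/2}$ shows that every finitely supported prior has Bayes regret at most
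$$B=\frac{\log N+C\sqrt{\log N}}N .$$

**From priors to one tracker.** Fix $B'>B$. Regret is convex in the tracker. For any finite set of spectra, the separating hyperplane theorem therefore gives a tracker with regret at most $B'$ on the whole set.

Let $\mathbb P_\nu$ be the law of the observations. Let $\mathcal T_\nu$ be the set of trackers with regret at most $B'$ both at $\nu$ and at the zero spectrum. This set is convex and bounded in $L^2(\mathbb P_0)$. It is closed by Fatou's lemma, since all the laws $\mathbb P_\nu$ are equivalent. It is thus weakly compact.

The sets $\mathcal T_\nu$ have the finite intersection property, so they have a common element. Hence $\mathcal R(N,T)\le B'$ for every $B'>B$.

**Lower bound.** We use the integration by parts behind the van Trees inequality [22], with weights that depend on the data.

Put $\kappa=1/\log N$. Divide $\mathbb T$ into $2T$ equal cells centered at the points $j/(2T)$. Let $\nu$ have density $\kappa(1+\zeta_j)$ on cell $j$. The $\zeta_j$ are independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Let $q$ be their joint density, and let $f$ be the joint density of $\zeta$ and the observations up to time $t$.

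The covariance matrix $R$ of $y=(y_1(0),\dots,y_1(t))^{\mathsf T}$ satisfies $\mathbf I\preceq R\preceq(1+2\kappa)\mathbf I$. For $1\le k<T$, define
$$\partial_k=\frac1{\kappa c_k}\sum_je\Big(\frac{-kj}{2T}\Big)\frac\partial{\partial\zeta_j},\qquad c_k=\frac{\sin(\pi k/2T)}{\pi k/2T}\ge\frac2\pi .$$
Discrete Fourier orthogonality gives $\partial_kR=Z^k$, where $Z$ is the lower shift matrix. Moreover,
$$\mathbb E|\partial_k\log q|^2\le I_0:=50T/\kappa^2 .$$

Consider a tracker with finite Bayes regret, and put $\hat u=y_1(t)-\hat h_1(t)$. By (1), its excess error at antenna 1 and time $t$ is $\mathbb E|\hat u-u|^2$, where $u=\mathbf e_t^{\mathsf H}R^{-1}y$. Define
$$\gamma_k=\frac1{(N+1)(t+1-k)+2I_0},\qquad B_t=\sum_{k=1}^t\gamma_k,\qquad W=\sum_{k=1}^t\gamma_k\,\overline{y_1(t-k)}\,\partial_k\log f .$$

The prior vanishes on the boundary of its support, and $\hat u$ does not depend on $\zeta$. Also, $\partial_ku=-\mathbf e_t^{\mathsf H}R^{-1}Z^kR^{-1}y$ and $\mathbb E[y\,\overline{y_1(t-k)}\mid\zeta]=R\mathbf e_{t-k}$. Integration by parts in $\zeta$ thus gives
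$$\mathbb E[(\hat u-u)W]=\sum_k\gamma_k\,\mathbb E\big[\overline{y_1(t-k)}\,\partial_ku\big]=-B_t\,\mathbb E\big[(R^{-1})_{tt}\big]. \tag{22}$$

We next bound $\mathbb E|W|^2$. The score $\partial_k\log f$ is the sum of $\partial_k\log q$ and one term for each antenna. For antenna 1 this term is
$$y^{\mathsf H}R^{-1}Z^kR^{-1}y-\operatorname{tr}(R^{-1}Z^k),$$
and the other antennas have the same expression in their own data.

Condition on $\zeta$. The contributions to $W$ of antennas $2,\dots,N$ are orthogonal to each other and to the remaining contributions. Each has second moment
$$v=\mathbb E\Big\|R^{-1/2}\Big(\sum_k\gamma_k\overline{y_1(t-k)}Z^k\Big)R^{-1/2}\Big\|_{\rm F}^2\le(1+2\kappa)\sum_k\gamma_k^2(t+1-k).$$

Write $y=R^{1/2}g$ with $g$ standard Gaussian. The contribution of antenna 1 has the form $\sum_{i,j,l} A_{ijl}\,\bar g_i(\bar g_jg_l-\delta_{jl})$, with $\sum|A_{ijl}|^2=v$. By Wick's formula, it splits into two orthogonal parts. The cubic part has second moment at most $2v$. The linear part is $\sum_{i,j}A_{iji}\bar g_j=B_t\bar u$, with second moment at most $B_t^2$.

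The contribution of the prior is also linear in $\bar g$. After averaging over $\zeta$, its second moment is at most $(1+2\kappa)I_0\sum_k\gamma_k^2$. Combining the two linear parts by $|a+b|^2\le2|a|^2+2|b|^2$, we obtain
$$\mathbb E|W|^2\le(1+2\kappa)\sum_k\gamma_k^2\big((N+1)(t+1-k)+2I_0\big)+2B_t^2=(1+2\kappa)B_t+2B_t^2 .$$

The Cauchy–Schwarz inequality and (22) now give
$$\mathbb E|\hat u-u|^2\ge\frac{B_t}{(1+2\kappa)^2(1+2\kappa+2B_t)}.$$
Comparison with integrals shows that
$$\frac1{N+1}\log\frac{(N+1)(t+1)}{N+1+2I_0}\le B_t\le\frac{\log(N+2)}{N+1}\le C\kappa .$$

The same bound holds at every antenna. We have $N+1+2I_0\le CT/\kappa^2$ and $T^{-1}\sum_{t<T}\log((t+1)/T)\ge-1$. The Bayes regret is therefore at least
$$\frac{1-C\kappa}{N+1}\big(\log N+2\log\kappa-C\big)\ge\frac{\log N-2\log\log N-C}N .$$
Every spectrum in the support of the prior has density at most $2\kappa=2/\log N$. This completes the proof. ∎

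## References

[1] J. Vinogradova, G. Fodor, and P. Hammarberg, "On estimating the autoregressive coefficients of time-varying fading channels," arXiv:2203.16835, 2022.

[2] J. Vinogradova, R. Couillet, and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," *IEEE Trans. Signal Processing*, vol. 63, 2015.

[3] K. E. Baddour and N. C. Beaulieu, "Autoregressive modeling for fading channel simulation," *IEEE Trans. Wireless Communications*, vol. 4, 2005.

[4] T. Moon and T. Weissman, "Universal FIR MMSE filtering," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[5] D. Garber and E. Hazan, "Universal MMSE filtering with logarithmic adaptive regret," arXiv:1111.1136, 2011.

[6] A. Tsiamis and G. Pappas, "Online learning of the Kalman filter with logarithmic regret," arXiv:2002.05141, 2020.

[7] L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, "Online learning of Kalman filtering: From output to state estimation," arXiv:2603.27159, 2026.

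[8] G. Biau, K. Bleakley, L. Györfi, and G. Ottucsák, "Nonparametric sequential prediction of time series," arXiv:0801.0327, 2008.

[9] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," arXiv:2203.17193, 2022.

[10] A. No and T. Weissman, "Minimax filtering regret via relations between information and estimation," arXiv:1301.5096, 2013.

[11] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.

[12] W. B. Jones, O. Njåstad, and W. J. Thron, "Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle," *Bull. London Math. Soc.*, vol. 21, 1989.

[13] "Sharp bounds for cluster robustness of randomized small-block Lanczos methods," arXiv:2612.20030, 2026.

[14] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," arXiv:1609.01361, 2016.

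[15] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, vol. 17, 1978.

[16] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, 1997.

[17] S. M. Kay, *Modern Spectral Estimation: Theory and Application*. Prentice-Hall, 1988.

[18] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, 2001.

[19] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR Sbornik*, vol. 64, 1989.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Information Theory*, vol. 51, 2005.

[21] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

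[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
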